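# Separating Contagion from Latent Homophily in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic homophily is the chance that a node's next label matches a neighbor's current label. It can be high because labels spread or because similar nodes link, and the two causes are widely regarded as confounded unless the nodes' hidden traits can be recovered. We show that sparse graphs separate them without recovering the traits.

We observe one undirected graph on $n$ nodes and two binary label snapshots. Given arbitrary hidden traits, we assume that edges and current labels are independent, that each edge is unlikely, and that current labels are not deterministic. A node's next label depends on its own traits, its own label and its neighbors' labels.

At bounded expected degree, the average counterfactual response to neighbors' labels is identified and can be estimated uniformly consistently, for arbitrary node-specific, nonlinear responses. When expected degrees are of order $d=o(\log^2 n)$, a linear message-passing network estimates a common contagion strength with error $O(\sqrt{d+\log n}/\log n)$. The scale $\log^2 n$ is sharp. If $d/\log^2 n\to\infty$, no test can uniformly distinguish the absence of contagion from a population in which almost every node copies a random neighbor half of the time.

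## 1 INTRODUCTION

Ito, Koutra and Wiens (2025) introduced dynamic homophily to explain when graph neural networks (GNNs) predict future node labels well. Their motivating tasks are the spread of disease and of misinformation. In such tasks a prediction usually leads to an intervention, such as isolating a patient or suspending an account. The intervention helps a node's neighbors only if its label affects theirs.

Dynamic homophily does not reveal whether it does. If a hidden trait makes nodes link to each other and also makes them adopt a label, then a neighbor's current label predicts a node's next label although nothing spreads. Shalizi and Thomas (2011) made this objection precise in response to studies such as Christakis and Fowler (2007), and concluded that homophily and contagion are generically confounded. The main remedy has been to estimate the traits from the graph and control for them (Auerbach, 2022; McFowland and Shalizi, 2023). This requires growing degrees, since a node with a bounded number of links reveals only a bounded amount about itself.

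We show that recovering the traits is unnecessary, and that when traits are unrestricted, sparse graphs are the tractable case. Under the independence, small-edge-probability and label-randomness assumptions of Sections 2.3 and 3.1, we prove the following.

- **Identification at Bounded Degree.** Counts of small labeled trees determine how the population would respond if neighbors' labels were changed. We assume no rank, smoothness or functional form.
- **A Message-Passing Estimator.** When expected degrees are of order $d=o(\log^2 n)$, a fixed combination of multi-hop versions of dynamic homophily removes latent homophily. It consistently estimates a contagion strength shared by the nodes.
- **A Degree Threshold.** When $d/\log^2 n\to\infty$, uniformly consistent detection of contagion is impossible, whatever the computational cost.

## 2 PRELIMINARIES

### 2.1 Notation

The graph has nodes $1,\dots,n$, adjacency matrix $A$, degrees $D_i$, diagonal degree matrix $D$ and neighbor sets $\mathcal N(i)$. Current and next labels are $y,y'\in\{-1,+1\}^n$.

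The pair $N_i=(N_i^+,N_i^-)$ counts the neighbors of $i$ with each current label, and $\bar y_i$ is their mean label (zero if $D_i=0$). For $m=(m_+,m_-)$ we write $|m|=m_++m_-$, and $e_+,e_-$ are the two unit pairs. The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 Dynamic Homophily and Non-Backtracking Message Passing

We use the edge-averaged form of dynamic homophily,
$$h^D=\frac12+\frac{\mathbb E[y'^\top Ay]}{2\,\mathbb E[\mathbf 1^\top A\mathbf 1]} .$$
Ito et al. also add self-loops and balance the classes.

Let $A^{[k]}_{ij}$ count the walks of length $k$ from $i$ to $j$ that never immediately reverse an edge. Then $A^{[0]}=I$, $A^{[1]}=A$, $A^{[2]}=A^2-D$, and $A^{[k+1]}=AA^{[k]}-(D-I)A^{[k-1]}$ for $k\ge2$. Each further hop therefore costs one round of message passing. For small $|z|$ the recursion gives the classical identity (see Bass, 1992)
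$$\sum_{k\ge0}z^kA^{[k]}=(1-z^2)\big(I-zA+z^2(D-I)\big)^{-1}.\tag{1}$$

### 2.3 Our Problem Setting: Contagion under Latent Homophily

A *model* is an unknown triple $(P,g,F)$ that generates data as follows.

1. Edges are independent, with $\mathbb P(A_{ij}=1)=p_{ij}$. The matrix $P=(p_{ij})$ is symmetric with zero diagonal.
2. Current labels are independent of each other and of the edges, with $\mathbb P(y_i=c)=g_c(i)$.
3. Given $(A,y)$, next labels are independent, and $y'_i$ has mean $F_i(y_i,N_i)\in[-1,1]$.

We observe one draw of $(A,y,y')$. All hidden traits are absorbed into $(P,g,F)$, so they can have any dimension and can affect links and both labels in any way.

We read $F_i(a,m)$ causally, as the mean next label of $i$ when its label is $a$ and its neighbors' labels are set to have counts $m$. There is *no contagion* if every $F_i(a,m)$ depends on $m$ only through $|m|$. Infection, threshold and voter rules with node-specific parameters are all allowed.

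## 3 THEORETICAL ANALYSIS

We first state our assumptions and the quantities to be estimated. We then give two positive results, a lower bound, and a split of dynamic homophily into selection and contagion.

### 3.1 Setup

**Assumptions.** Let $d_i=\sum_jp_{ij}$. The constants $d\ge1$ and $\eta>0$ are known.

- **(A1)** $d_i\le d$ and $p_{ij}\le p_*:=d\,n^{-3/4}$ for all $i,j$.
- **(A2)** $g_+(i),g_-(i)\ge\eta$ for all $i$.
- **(A2′)** $\sum_id_i^2\operatorname{Var}(y_i)\ge\eta\,d^2n$.

Block models and bounded graphons have $p_{ij}=O(d/n)$, well within (A1). Both (A2) and (A2′) say that traits do not determine current labels. The latter also requires a constant fraction of the expected degrees to be of order $d$.

Our first target is the *counterfactual table*
$$\mathcal R(a,m,m')=\frac1n\sum_i\mathbb P(y_i=a,\,N_i=m)\,F_i(a,m'),\qquad |m|=|m'| .$$
It describes what nodes with label $a$ that saw neighbor counts $m$ would have done had they seen $m'$. Only the entries with $m=m'$ are directly observable.

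Our second target is the *susceptibility*
$$\beta_i=\mathbb E\Big[\tfrac{D_i+1}{2}\big(F_i(y_i,N_i+e_+)-F_i(y_i,N_i+e_-)\big)\,\Big|\,y\Big],$$
which is the effect of one neighbor's label, scaled by the number of neighbors. We write $\boldsymbol\beta=(\beta_i)_i$. Without contagion, $\boldsymbol\beta=0$. In the linear-in-means model $F_i=f_i(y_i,D_i)+\beta\bar y_i$, every $\beta_i$ equals $\beta$. This includes copying a random neighbor with probability $\beta$.

### 3.2 Main Results

Let $\tau$ be a finite rooted tree with a label at each vertex and root degree $k_\tau$. Let $\operatorname{emb}_i(\tau)$ count the injective maps of $\tau$ into the graph that send the root to $i$ and preserve edges and current labels. The *tree counts* are
$$\hat M(\tau)=\frac1n\sum_i\operatorname{emb}_i(\tau),\qquad \hat M'(\tau)=\frac1n\sum_iy'_i\,1\{D_i=k_\tau\}\operatorname{emb}_i(\tau).$$

**Theorem 3.1.** *Fix $d$, $\eta$, an entry $(a,m,m')$ and $\varepsilon>0$. There is an affine combination $\hat{\mathcal R}$ of finitely many tree counts, with coefficients independent of $n$ and of the model, such that*
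$$\sup\ \mathbb P\big(|\hat{\mathcal R}-\mathcal R(a,m,m')|>\varepsilon\big)\longrightarrow0\qquad(n\to\infty).$$
*The supremum is over all models satisfying (A1) and (A2).*

The proof is in Appendix A.1. Letting $\varepsilon$ decrease slowly with $n$ gives a uniformly consistent estimator.

The theorem rests on the symmetry of edges. If a trait of node $j$ affects which nodes link to it, then that trait also affects the rest of $j$'s neighborhood. One neighborhood is a very noisy measurement of the trait, but its noise averages out over the population. Traits that leave no such trace turn out not to confound.

Theorem 3.1 gives no rate and keeps $d$ fixed, so we next give an explicit estimator. Put $\Delta=20(d+\log n)$ and $\ell=\lfloor\sqrt\Delta\,\log n/16\rfloor$. Define the polynomial $q(\lambda)=\sum_kb_k\lambda^k$ of degree $2\ell-2$ by
$$q(4\Delta\sin\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^2,$$
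and set
$$Z=\sum_kb_k\,A^{[k+1]}(D-I)y,\qquad \hat\beta=\frac{Z^\top Dy'}{Z^\top Ay}.\tag{2}$$
The vector $Z$ is the output of a linear message-passing network with $2\ell-1$ rounds and no trained weights. The numerator of $\hat\beta$ combines degree-weighted, multi-hop versions of $y'^\top Ay$.

**Theorem 3.2.** *Fix $\eta$ and let $d=o(\log^2n)$. With probability $1-o(1)$, uniformly over models satisfying (A1) and (A2′), the following holds for all real $\beta$:*
$$|\hat\beta-\beta|\le\frac C\eta\left((1+|\beta|)\frac{\sqrt{d+\log n}}{\log n}+\frac{\|P(\boldsymbol\beta-\beta\mathbf 1)\|}{d\sqrt n}\right).$$
*Here $C$ is an absolute constant.*

The proof is in Appendix A.2. The last term is zero without contagion and in the linear-in-means model. In general it is at most the root mean square of $\beta_i-\beta$.

The vector $Z$ acts as an instrument built from the data. Latent homophily along an eigenvector of $P$ with eigenvalue $\lambda$ enters the numerator through $\lambda q(\lambda)$, which is uniformly small. Contagion enters through $q(0)=1$.

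The condition $d=o(\log^2n)$ is not an artifact of this estimator.

**Theorem 3.3.** *Let $d\le n$ and $d/\log^2n\to\infty$. For large $n$ there are two priors $\pi_0,\pi_1$ on models satisfying (A1) and (A2′) with $\eta=1/5$, such that:*

1. *under $\pi_0$ there is no contagion;*
2. *under $\pi_1$, $\frac1n\sum_i(\beta_i-\frac12)^2\to0$ in probability;*
3. *the total variation distance between the two laws of $(A,y,y')$ tends to zero.*

The proof is in Appendix A.3. The confounding traits have dimension $O(\log n)$, and they change each edge probability by a factor of only $1+o(1)$.

Together, Theorems 3.2 and 3.3 locate a threshold. Consider testing no contagion against susceptibilities that tend to $1/2$ in mean square, under (A1) and (A2′) with $\eta=1/5$. If $d=o(\log^2n)$, rejecting when $\hat\beta>1/4$ makes both error probabilities vanish. If $d/\log^2n\to\infty$, the two worst-case error probabilities of every test sum to at least $1-o(1)$.

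Sparsity alone is not enough.

**Proposition 3.4.** *With $d=2$, Theorem 3.1 fails if either the bound on $p_{ij}$ in (A1) or assumption (A2) is removed. In each case a mixture of models with contagion and a mixture of models without it generate exactly the same data.*

The proof is in Appendix B.

**A Causal Split of Dynamic Homophily.** Theorem 3.1 lets us ask how much dynamic homophily would remain if nodes could not see their neighbors' labels.

**Definition 3.5 (Selection and contagion homophily).** Let $y^\circ$ be the next labels when each node $i$ is shown $D_i$ fair coin flips in place of its neighbors' labels. Define
$$h^{\rm sel}=\frac12+\frac{\mathbb E[y^{\circ\top}Ay]}{2\,\mathbb E[\mathbf 1^\top A\mathbf 1]},\qquad h^{\rm con}=h^D-h^{\rm sel}.$$

Without contagion, $h^{\rm con}=0$. In general,
$$\tfrac1n\mathbb E[y^{\circ\top}Ay]=\sum_{a,m}(m_+-m_-)\sum_{|m'|=|m|}2^{-|m|}\tbinom{|m|}{m'_+}\,\mathcal R(a,m,m'),$$
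and the terms with $|m|>k$ contribute at most $(d^2+d)/k$. So under the assumptions of Theorem 3.1, both parts can be estimated uniformly consistently whenever the mean expected degree is bounded below.

## 4 DISCUSSION AND CONCLUSION

Our model has the causal structure studied by Shalizi and Thomas (2011): traits affect ties and both labels. Their obstruction is real for isolated pairs, as Appendix B recalls. It disappears when ties are undirected, independent and individually unlikely, and current labels are not deterministic.

The closest positive results recover traits from the graph. McFowland and Shalizi (2023) treat linear outcomes in latent space models whose positions can be estimated consistently. Johnsson and Moon (2021) and Auerbach (2022) work with dense graphs, and Hayes and Levin (2026) with low-rank ones. Theorem 3.3 does not contradict these results, because its latent structure changes with $n$ and becomes too weak to recover. Hayes and Levin (2024) identify a different difficulty at large degree, namely collinearity in the linear-in-means model.

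Other approaches add assumptions or data. Egami and Tchetgen Tchetgen (2024) use negative controls and assume that a suitable bridge function exists. Our proof of Theorem 3.1 is in that spirit, but derives the approximate bridge from the symmetry of edges. Ver Steeg and Galstyan (2013) obtain tests from longer time series with stationary dynamics. Bramoullé, Djebbari and Fortin (2009) use multi-hop instruments when the graph is exogenous.

Several tools are borrowed. The weighting argument follows Rosenbaum and Rubin (1983), and the invariant σ-algebra is the one used for fractional isomorphism by Grebík and Rocha (2022). The matrix in (1) is the Bethe Hessian of Saade, Krzakala and Zdeborová (2014). Polynomial approximation and moment matching are standard in functional estimation (Cai and Low, 2011), and Kong and Valiant (2018) extrapolate spectral moments in a similar way. The lower bound uses quiet planting (Krzakala and Zdeborová, 2009) and a leave-one-out argument (Abbe et al., 2020).

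The results have limits. The model excludes triadic closure, direct effects of a neighbor's traits, and contagion before the first snapshot. Theorem 3.1 is not constructive. We do not know whether the rate in Theorem 3.2 is optimal, and its constants are too large for practical use as stated. Whether fully heterogeneous effects can be estimated throughout $d=o(\log^2n)$ remains open.

## A PROOFS OF MAIN RESULTS

### A.1 Identification at Bounded Degree

To prove Theorem 3.1 we pass to a class of limit objects. We show that tree counts determine $\mathcal R$ on this class, and then obtain uniformity from compactness.

A *kernel model* consists of:

- a standard Borel probability space $(\Omega,\mu)$;
- a kernel $\Lambda(u,dv)$ of total mass at most $d$, with $\mu(du)\Lambda(u,dv)$ symmetric;
- measurable functions $g_\pm\ge\eta$ with $g_++g_-=1$, and $F(\cdot,a,m)$ with values in $[-1,1]$.

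The operator $T\phi(u)=\int\phi(v)\Lambda(u,dv)$ is self-adjoint on $L^2(\mu)$ with norm at most $d$. A model satisfying (A1) and (A2) is a kernel model, with $\mu$ uniform on the nodes and $T=P$.

Let $\tau$ have root label $a$. Let the children of its root carry subtrees $\tau_1,\dots,\tau_k$ and labels $c_1,\dots,c_k$ with counts $m_\tau$. Define recursively $t_\tau=\prod_jT(g_{c_j}t_{\tau_j})$, with the empty product equal to $1$. Set
$$M(\tau)=\int g_a\,t_\tau\,d\mu,\qquad M'(\tau)=\int g_a\,F(\cdot,a,m_\tau)\,e^{-T1}\,t_\tau\,d\mu,$$
and, for the entry $(a,m,m')$ in the theorem,
$$\mathcal R^*=\int g_a\,F(\cdot,a,m')\,e^{-T1}\,\frac{(Tg_+)^{m_+}(Tg_-)^{m_-}}{m_+!\,m_-!}\,d\mu .$$

**Lemma A.1.** *Uniformly over models satisfying (A1) and (A2), $\mathcal R-\mathcal R^*\to0$. For each $\tau$, also $\hat M(\tau)-M(\tau)\to0$ and $\hat M'(\tau)-M'(\tau)\to0$ in mean square.*

*Proof.* The first claim is Poisson approximation of $N_i$, whose total variation error is at most $\sum_jp_{ij}^2\le dp_*$.

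The mean of $\hat M(\tau)$ is $1/n$ times a sum, over injective maps, of products of edge and label probabilities. The same sum over all maps is $M(\tau)$. If a map identifies two vertices, the resulting connected multigraph has an edge outside a spanning tree. Bound that edge's probability by $p_*$ and sum along the spanning tree using $d_i\le d$. This shows that non-injective maps contribute $O(p_*)$.

For $\hat M'(\tau)$, the root $i$ must also have no further edges. This has probability $e^{-d_i}+O(p_*)$, and on that event $N_i=m_\tau$. So the mean is $M'(\tau)+O(p_*)$.

For the variances, the expected number of pairs of embeddings that share a node is $O(n)$, again by summing along a spanning tree. Two disjoint embeddings involve disjoint sets of independent variables, except possibly the pair joining their roots. Both variances are therefore $O(1/n+p_*)$. ∎

**Lemma A.2.** *Two kernel models with the same values $M(\tau)$ and $M'(\tau)$ for all $\tau$ have the same $\mathcal R^*$.*

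*Proof.* The map $s(u)=(t_\tau(u))_\tau$ takes values in a compact product of intervals that depends only on $d$. Gluing two trees at their roots multiplies their functions $t_\tau$. So every polynomial in $s$ is a fixed linear combination of the $t_\tau$.

By the Stone–Weierstrass theorem, the values $M(\tau)$ determine the pushforward measures $s_*(g_c\mu)$. They therefore determine $s_*\mu$ and the densities
$$\bar g_c=\frac{d\,s_*(g_c\mu)}{d\,s_*\mu}\in[\eta,1-\eta].$$

Let $\mathcal A=\sigma(s)$ and let $E$ denote conditional expectation on $\mathcal A$, so that $Eg_c=\bar g_c(s)$. The $t_\tau$ span a dense subspace of $L^2(\mathcal A)$, and $T(g_ct_\tau)$ is again one of the $t_\tau$. Hence $T(g_c\phi)\in L^2(\mathcal A)$ for every $\phi\in L^2(\mathcal A)$.

Summing over $c$ shows that $T$ preserves $L^2(\mathcal A)$. Since $T$ is self-adjoint, it commutes with $E$. Thus
$$T(g_c\phi)=ET(g_c\phi)=TE(g_c\phi)=T(\bar g_c(s)\phi)\qquad\text{for all }\phi\in L^2(\mathcal A).$$
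Applying this twice gives, for any labels $c,c'$,
$$T\Big(g_{c'}\,\frac{\bar g_c(s)}{\bar g_{c'}(s)}\Big)=T(\bar g_c(s))=Tg_c.\tag{3}$$

Choose lists $c_1,\dots,c_k$ and $c'_1,\dots,c'_k$ with counts $m$ and $m'$. By multilinearity, the values $M'(\tau)$ determine
$$\int g_a\,F(\cdot,a,m')\,e^{-T1}\prod_{j=1}^kT\big(g_{c'_j}\psi_j(s)\big)\,d\mu$$
for all polynomials $\psi_j$. Take uniformly bounded polynomials converging to $\bar g_{c_j}/\bar g_{c'_j}$ in $L^2(s_*\mu)$. The same sequence serves both models. The factors in the product stay bounded and, by (3), converge in $L^2(\mu)$ to $Tg_{c_j}$. So the integral converges to $m_+!\,m_-!\,\mathcal R^*$. ∎

**Lemma A.3.** *The set of vectors $\big((M(\tau),M'(\tau))_\tau,\ \mathcal R^*\big)$ arising from kernel models is convex and compact in the product topology.*

*Proof.* A weighted disjoint union of two kernel models is a kernel model, which gives convexity.

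For compactness, consider the countably many formal expressions $e$ built from $1$, the $g_c$ and the $F(\cdot,a,m)$ by taking products and applying $T$. Each is bounded by a constant depending only on $e$ and $d$. So $u\mapsto(e(u))_e$ maps into a fixed compact product of intervals. Its image lies in the closed subset $\Omega^*$ on which $x_1=1$, $x_{ee'}=x_ex_{e'}$, and the constraints on $g$ and $F$ hold.

Given a sequence of kernel models, push $\mu$ forward to $\Omega^*$ and $\mu(du)\Lambda(u,dv)$ to $\Omega^*\times\Omega^*$. Along a subsequence these measures converge weakly, to $\mu^*$ and a symmetric $\nu^*$. For continuous $\psi$ the identity
$$\iint\psi(x)\,x'_e\,\nu^*(dx,dx')=\int\psi(x)\,x_{Te}\,\mu^*(dx)$$
holds because it holds before the limit.

Taking $e=1$ shows that the first marginal of $\nu^*$ is at most $d\,\mu^*$. Disintegration then gives a kernel $\Lambda^*$ of mass at most $d$, whose operator maps $x_e$ to $x_{Te}$. In this kernel model every expression equals its coordinate almost surely. Each of $M(\tau)$, $M'(\tau)$ and $\mathcal R^*$ is the integral of a continuous function of the coordinates, so it converges to its value in the limit model. ∎

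*Proof of Theorem 3.1.* By Lemmas A.2 and A.3, $\mathcal R^*$ is a function of $(M,M')$ whose graph is compact and convex. It is therefore continuous and affine on a compact convex subset of $\mathbb R^{\mathbb N}$.

A continuous affine function on a compact convex subset of a locally convex space is a uniform limit of continuous affine functions on the whole space (Alfsen, 1971, §I.1). On $\mathbb R^{\mathbb N}$ such functions involve finitely many coordinates. Choose one within $\varepsilon/2$ of $\mathcal R^*$, evaluate it at $(\hat M,\hat M')$, and apply Lemma A.1. ∎

### A.2 Error of the Message-Passing Estimator

The walks in (2) can be much longer than the shortest cycles, so we cannot treat the graph as a tree. We instead approximate their generating function and integrate it against $q$. Throughout, $n$ is large and $\tilde O$ hides powers of $\log n$. We condition on $y$ until the last step.

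Put $L=2\sqrt\Delta$, and let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}\zeta|\le\Delta+L$, $|\operatorname{Im}\zeta|\le L$. Call a graph *tame* if all its degrees are at most $\Delta$. For a tame graph and $\zeta$ on or outside $\Gamma$, put
$$z=1/\zeta,\qquad H=\big(\zeta I-A+z(D-I)\big)^{-1},\qquad h=\frac1{\zeta-z},\qquad G=H/h .$$
The distance from $\zeta$ to the spectrum of $A$ is at least $L$, and $\|z(D-I)\|\le L/4$. So $H$ exists, is symmetric, and satisfies $\|H\|\le2/L$. On $\Gamma$ we have $\|G\|=\tilde O(1)$.

Let $s=(D-I)y$ and $u=\zeta(G-I)s$. By (1), $u=\sum_{k\ge0}z^kA^{[k+1]}s$ for large $|\zeta|$.

For a graph that is not tame, set $H=hI$ and $G=I$. By the Chernoff bound this case has probability at most $n2^{-\Delta}\le n^{-12}$. Its contribution to each estimate below is negligible, and we omit it.

Call a vector $x$ *local* if $x_i$ is a function of the edges at $i$ and $|x_i|\le D_i+1$. The vector $s$ is local. For local $x$, put $X_{ij}=\mathbb E[x_iA_{ij}]$. Then $|X_{ij}|\le(d+2)p_{ij}$, so $\|X\|=\tilde O(1)$. Finally, let $\tilde y_j=d_jy_j$.

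**Lemma A.4.** *Uniformly over $\zeta\in\Gamma$ and local $x$,*
$$\mathbb E\big|x^\top u-\mathbf 1^\top X(I-zP)^{-1}\tilde y\big|=\tilde O(n^{13/16}).$$

*Proof.* A superscript $(i)$ marks a quantity computed after deleting all edges at $i$. Such quantities are independent of those edges, and they come from another matrix $P$ satisfying (A1). Write
$$\mathcal N=\mathcal N(i),\qquad K=H^{(i)}_{\mathcal N\mathcal N},\qquad \omega^\top=\mathbf 1^\top(I+zK)^{-1}.$$
Since $\|zK\|\le1/(2\Delta)$, we have $\|\omega-\mathbf 1\|\le1$.

Away from row and column $i$, the matrix $H^{-1}$ equals $(H^{(i)})^{-1}$ plus $z$ on the diagonal entries in $\mathcal N$. The Schur complement and Woodbury formulas give, for any vector $b$,
$$\frac1{H_{ii}}=\zeta+z(D_i-1)-\omega^\top K\mathbf 1=\frac1h-(1-z^2)\,\omega^\top(K-hI)\mathbf 1,\tag{4}$$
$$(Hb)_i=H_{ii}\big(b_i+\omega^\top(H^{(i)}b)_{\mathcal N}\big).\tag{5}$$

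*Step 1: closed walks contribute little.* Let $\mathcal E_i=\sum_{j,k\in\mathcal N}|(G^{(i)}-I)_{jk}|$. Because $h(1-z^2)=z$, equation (4) gives $H_{ii}-h=zH_{ii}\,\omega^\top(K-hI)\mathbf 1$. Hence $|G_{ii}-1|\le\mathcal E_i/\Delta$. By Cauchy–Schwarz,
$$\sum_jp_{ij}|G^{(i)}_{jk}|\le\sqrt{dp_*}\,\|G^{(i)}\|=\tilde O(n^{-3/8}).\tag{6}$$

Let $\mathsf e$ be the supremum of $\mathbb E|G_{ii}-1|$ over $i$ and over all $P$ satisfying (A1). Independence and (6) give $\mathbb E\mathcal E_i\le d\,\mathsf e+\tilde O(n^{-3/8})$. Thus $\mathsf e\le(d/\Delta)\,\mathsf e+\tilde O(n^{-3/8})$, and so $\mathsf e=\tilde O(n^{-3/8})$. Since $\mathcal E_i=\tilde O(1)$ on tame graphs,
$$\mathbb E\mathcal E_i^2=\tilde O(n^{-3/8}).\tag{7}$$

*Step 2: fourth moments.* Let $b$ be local and $\psi=Hb$, so that $\|\psi\|^2=\tilde O(n)$. Since $\|b-b^{(i)}\|=\tilde O(1)$, equation (5) gives
$$|\psi_i|\le\frac2L\Big(\Big|\sum_kA_{ik}\psi^{(i)}_k\Big|+\Big(\sum_kA_{ik}|\psi^{(i)}_k|^2\Big)^{1/2}\Big)+\tilde O(1).$$
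Given $\psi^{(i)}$, the fourth moment of the bracket is at most an absolute constant times
$$\Big|\sum_kp_{ik}\psi^{(i)}_k\Big|^4+\Big(\sum_kp_{ik}|\psi^{(i)}_k|^2\Big)^2+\sum_kp_{ik}|\psi^{(i)}_k|^4 .$$
The first two terms are $\tilde O((np_*)^2)=\tilde O(n^{1/2})$.

Let $\mathsf m$ be the supremum of $\mathbb E|\psi_i|^4$ over $i$ and $P$. Then $\mathsf m\le CdL^{-4}\,\mathsf m+\tilde O(n^{1/2})$. Since $dL^{-4}\to0$, we obtain
$$\mathbb E|(Gb)_i|^4=\tilde O(n^{1/2}).\tag{8}$$

*Step 3: the variance.* Add an edge $ij$, and mark the new quantities with a plus. The vectors $x$ and $s$ change only at $i$ and $j$. Also $H^+-H=-H^+QH$, where $Q$ has bounded entries and is supported on $\{i,j\}^2$. So $x^\top u$ changes by at most
$$\tilde O(1)\sum_{k\in\{i,j\}}\big(1+|(G^+x^+)_k|^2+|(Gs)_k|^2\big).$$
The Efron–Stein inequality and (8) give
$$\operatorname{Var}(x^\top u)\le\tilde O(1)\sum_k\mathbb E\Big[D_k|(Gx)_k|^4+d\big(1+|(Gs)_k|^4\big)\Big]=\tilde O(n^{3/2}).$$

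*Step 4: the mean.* Let $v=Gs$ and $r=v+y$. On each directed edge define the message $w_{j\to i}=(v_j-zv_i)/(1-z^2)$. The definition of $G$ is equivalent to the system
$$v_j=w_{j\to i}+zw_{i\to j},\qquad v_j=s_j+z\sum_{k\in\mathcal N(j)}w_{k\to j}.$$
In particular $u_i=\sum_{j\in\mathcal N}w_{j\to i}$ and $r_i=D_iy_i+zu_i$.

Away from $i$, the same values solve the system for the graph without the edges at $i$. The source is then $s^{(i)}$, increased at each $k\in\mathcal N$ by $\delta_k=y_k+zw_{i\to k}$. Therefore
$$r_j=r^{(i)}_j+\sum_{k\in\mathcal N}G^{(i)}_{jk}\delta_k\quad(j\ne i),\qquad w_{j\to i}=r_j-\delta_j\quad(j\in\mathcal N).$$

Put $\Theta_i=\sum_{k\in\mathcal N}|\delta_k|$. Since $\|v\|^2=\tilde O(n)$, we have $\sum_i\Theta_i^2=\tilde O(n)$. The last display and (6) imply
$$\Big|u_i-\sum_jA_{ij}r_j^{(i)}\Big|\le\mathcal E_i\Theta_i,\qquad \sum_jp_{ij}|r_j-r_j^{(i)}|\le\tilde O(n^{-3/8})\,\Theta_i .$$
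The vector $r^{(i)}$ is independent of $x_i$ and $A_{ij}$. Using (7) and Cauchy–Schwarz, we get
$$\mathbb E[x_iu_i]=(X\,\mathbb Er)_i+\varepsilon_i,\qquad \|\varepsilon\|=\tilde O(n^{1/2-3/16}).\tag{9}$$

Apply (9) with $x=\mathbf 1$, for which $X=P$. It gives $\mathbb Er=\tilde y+zP\,\mathbb Er$ up to an error of norm $\tilde O(n^{5/16})$. On $\Gamma$ we have $\|(I-zP)^{-1}\|=\tilde O(1)$. So $\mathbb Er=(I-zP)^{-1}\tilde y$ up to an error of the same order.

Substituting this into (9) and summing over $i$ identifies $\mathbb E[x^\top u]$ to within $\tilde O(n^{13/16})$. Step 3 completes the proof. ∎

*Proof of Theorem 3.2.* Let $\epsilon=4\Delta/\ell$. It has order $\sqrt{d+\log n}/\log n$, which tends to zero.

The ratio $\sin\ell\vartheta/(\ell\sin\vartheta)$ is an average of $e^{\mathrm ik\vartheta}$ over a symmetric set of integers with $|k|<\ell$. For real $|\lambda|\le\Delta$, this fact and $|\sin\ell\vartheta|\le1$ give
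$$0\le q(\lambda)\le1,\qquad |\lambda q(\lambda)|\le\epsilon,\qquad q(\lambda)\ge1-3\lambda^2/\epsilon^2.\tag{10}$$
On $\Gamma$ we have $|\zeta/4\Delta|\le1/2$, so $|\operatorname{Im}\arcsin(\zeta/4\Delta)|\le L/(2\Delta)$. Hence $|q(\zeta)|\le e^{\ell L/\Delta}\le n^{1/8}$ there.

The function $u$ is analytic on and outside $\Gamma$. By Cauchy's formula,
$$Z=\frac1{2\pi\mathrm i}\oint_\Gamma q(\zeta)\,u\,\frac{d\zeta}\zeta,\qquad q(P)=\frac1{2\pi\mathrm i}\oint_\Gamma q(\zeta)(I-zP)^{-1}\frac{d\zeta}\zeta .$$
Thus $\|Z\|=\tilde O(n^{5/8})$ on tame graphs. By Lemma A.4 and Markov's inequality, for each local $x$, with probability $1-o(1)$,
$$x^\top Z=\mathbf 1^\top Xq(P)\tilde y+O(n^{0.95}).\tag{11}$$

We apply (11) to two local vectors.

- For $x=Ay$, we have $X_{ij}=p_{ij}\big((Py)_i+y_j+O(p_*)\big)$.
- For $x_i=D_iF_i(y_i,N_i)$, conditioning on $A_{ij}=1$ adds a neighbor with label $y_j$. So $X_{ij}=p_{ij}\big(\phi_i+\beta_iy_j+\tilde O(p_*)\big)$, where $\phi_i$ does not depend on $j$ and $|\phi_i|\le2d$.

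Given $(A,y)$, the sum $\sum_iZ_iD_i(y'_i-F_i)$ has mean zero and standard deviation $\tilde O(n^{5/8})$. So with probability $1-o(1)$,
$$Z^\top Ay=(Py)^\top Pq(P)\tilde y+\tilde y^\top q(P)\tilde y+O(n^{0.95}),$$
$$Z^\top Dy'=\phi^\top Pq(P)\tilde y+\big((P\boldsymbol\beta)\circ y\big)^\top q(P)\tilde y+O(n^{0.95}).$$
Now $\tilde y=(P\mathbf 1)\circ y$ and $\|\tilde y\|\le d\sqrt n$. By (10), for every $\beta$,
$$|Z^\top Dy'-\beta Z^\top Ay|\le C(1+|\beta|)\,\epsilon d^2n+d\sqrt n\,\|P(\boldsymbol\beta-\beta\mathbf 1)\|.\tag{12}$$

It remains to bound the denominator from below, and for this we let $y$ be random. By (10), $q(P)$ is positive semidefinite and $q(P)_{jj}\ge1-3dp_*/\epsilon^2=1-o(1)$. So (A2′) gives
$$\mathbb E[\tilde y^\top q(P)\tilde y]\ge\sum_jq(P)_{jj}\,d_j^2\operatorname{Var}(y_j)\ge(1-o(1))\,\eta d^2n .$$
Since $\|q(P)\|\le1$, Efron–Stein bounds the variance of this quadratic form by $O(d^4n)$. Also $|(Py)^\top Pq(P)\tilde y|\le\epsilon d^2n$. Hence $Z^\top Ay\ge\eta d^2n/2$ with probability $1-o(1)$. Dividing (12) by this bound proves the theorem. ∎

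### A.3 Confounding above the Threshold

We build traits that are Gaussian given $(A,y)$, and a response $f_i$ to those traits whose conditional mean is almost $\bar y_i/4$. Reflecting $f_i$ about that mean gives $\bar y_i/2-f_i$, a contagious response with almost the same conditional law.

Put $\theta=\log n/\sqrt d$, which tends to zero. Let $\rho=d/(2n)$, $J=\lceil3\log_2n\rceil$ and $\lambda=c/\sqrt d$, where $c$ is a small absolute constant. Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $\tilde A=\Pi A\Pi$.

*Step 1: moment matching.* We use M. Riesz's interpolation formula (Zygmund, 1959, Chapter X). Every trigonometric polynomial $t$ of degree at most $J$ satisfies
$$t'(0)=\sum_{r=1}^{2J}w_r\,t(\vartheta_r),\qquad \vartheta_r=\frac{(2r-1)\pi}{2J},\qquad w_r=\frac{(-1)^{r+1}}{4J\sin^2(\vartheta_r/2)},$$
and $\sum_r|w_r|=J$. Define
$$\lambda_r=\lambda\sin\vartheta_r,\qquad \gamma_r=(\theta|w_r|/J)^{1/2},\qquad \alpha_r=w_r/(\lambda\gamma_r).$$
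Taking $t=\sin^k$ gives
$$\sum_r\alpha_r\gamma_r\lambda_r^k=1\{k=1\}\qquad(0\le k\le J).\tag{13}$$
Moreover $\sum_r|\alpha_r\gamma_r|=J/\lambda$, $\|\gamma\|^2=\theta$ and $\|\alpha\|^2=J^2/(\lambda^2\theta)=O(\theta d^2)$.

*Step 2: the traits.* Let $\Phi$ be an $n\times2J$ matrix with columns $\phi_r\perp\mathbf 1$ and rows $U_i$. Put $t_{ij}=\sum_r\lambda_r\phi_r(i)\phi_r(j)$. Give the triple $(\Phi,A,y)$ the weight
$$\exp\Big(-\tfrac12\sum_i\|U_i\|^2+\sum_iy_i\,\gamma\cdot U_i\Big)\prod_{i<j}\Big(\frac{\rho\,e^{t_{ij}}}{1-\rho}\Big)^{A_{ij}}.\tag{14}$$
This weight has two simple conditional laws.

- **(G)** Given $\Phi$, all edges and labels are independent, with $p_{ij}=\rho e^{t_{ij}}/(1-\rho+\rho e^{t_{ij}})$ and $\mathbb Ey_i=\tanh(\gamma\cdot U_i)$.
- **(T)** Given $(A,y)$ with $\lambda\|\tilde A\|\le1/2$, the columns $\phi_r$ are independent Gaussians. Column $r$ has covariance $\Sigma_r=(I-\lambda_r\tilde A)^{-1}\Pi\preceq2I$ and mean $\gamma_r\Sigma_ry$.

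Let $\mathcal U$ be the set of $\Phi$ with $\max_i\|U_i\|^2\le K_0\log n$ and $\|\Phi\|^2\le K_0n$. Let $\mathcal D$ be the set of $(A,y)$ with
$$\|\tilde A\|\le K_1\sqrt d,\qquad \max_r\|\Sigma_ry\|_\infty\le K_2\sqrt{\log n},$$
$$\max_i|D_i-d/2|\le\theta^{1/2}d,\qquad |\mathbf 1^\top y|\le\theta^{1/3}n .$$
The constants $K_0,K_1$ are absolute, $c=\min\{1/K_0,1/(2K_1)\}$, and $K_2$ is chosen last.

*Step 3: uniformly on $\mathcal D$, the law (T) gives $\mathcal U$ probability $1-o(1)$.* The mean of $\Phi$ has squared row norms at most $\theta K_2^2\log n=o(\log n)$. Its squared Frobenius norm is at most $4\theta n$.

The centered part has covariance at most $2I$. By Anderson's inequality, it lies in any symmetric convex set at least as often as a matrix of independent $N(0,2)$ entries does. With probability $1-o(1)$, that matrix has squared row norms $O(\log n)$ and squared operator norm $O(n)$. This fixes $K_0$.

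*Step 4: uniformly on $\mathcal U$, the law (G) gives $\mathcal D$ probability $1-o(1)$.* On $\mathcal U$ we have $|t_{ij}|=O(\theta)$ and $\sum_jt_{ij}^2=O(\lambda^2n\log n)$. Thus $p_{ij}=(1+O(\theta))\rho$ for $i\ne j$. Also $\|\Phi\gamma\|^2\le K_0\theta n$. These facts give (A1) and (A2′) with $\eta=1/5$. With Chernoff bounds, they also give the last two conditions of $\mathcal D$.

By Taylor expansion,
$$P=\rho\,\mathbf{11}^\top+\rho(1-\rho)\,\Phi\operatorname{diag}(\lambda_r)\Phi^\top+E,$$
where $E$ is symmetric with absolute row sums $O(\log n)=o(\sqrt d)$. Hence $\|P-\rho\mathbf{11}^\top\|\le\sqrt d$.

For independent edges with $n\max p_{ij}\le d$ and $d\ge\log n$, we have $\|A-P\|\le C\sqrt d$ with probability at least $1-1/n$ (Lei and Rinaldo, 2015, Theorem 5.2). So with that probability $B=A-\rho\mathbf{11}^\top$ satisfies $\|B\|\le K_1\sqrt d$, and therefore $\lambda\|B\|\le1/2$. Since $\tilde A=\Pi B\Pi$, the first condition of $\mathcal D$ follows.

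For the second condition, the vector $\Sigma_ry$ solves $\Sigma_ry=\Pi(y+\lambda_rB\Sigma_ry)$. It therefore equals $(I-\lambda_rB)^{-1}(y+a\mathbf 1)$ for some $|a|\le2$. So it suffices to bound $x=(I-\lambda_rB)^{-1}b$ entrywise, for $b=y$ and $b=\mathbf 1$. Both are sign vectors independent of $A$.

Define $x^{(i)}$ in the same way after setting row and column $i$ of $B$ to zero. Then $x^{(i)}_i=b_i$ and $\|x^{(i)}\|\le2\sqrt n$. The resolvent identity gives
$$\delta_i:=\|x-x^{(i)}\|\le2\lambda|(Bx^{(i)})_i|+1 .$$
Row $i$ of $B$ is independent of $x^{(i)}$, and its mean has norm $O(\sqrt{d\log n/n})$. By Bernstein's inequality, outside an event of probability $n^{-5}$,
$$|(Bx^{(i)})_i|\le C\big(\sqrt{d\log n}+\log n\,\|x^{(i)}\|_\infty\big).$$
Taking a union bound over $i$, $r$ and $b$, we get $\delta_i\le C\sqrt{\log n}+O(\theta)(\|x\|_\infty+\delta_i)$ for every $i$. Since $|x_i|\le1+\delta_i$, it follows that $\|x\|_\infty=O(\sqrt{\log n})$. This fixes $K_2$.

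*Step 5: the priors.* Restrict (14) to $\mathcal U\times\mathcal D$, normalize it, and draw $\Phi$ from the resulting marginal. Define $P$ and $g$ by (G).

By Step 4, the joint law of $(\Phi,A,y)$ obtained in this way is within $o(1)$ of the restricted law in total variation. By Step 3, the restricted law is within $o(1)$ of a law $\mathbb Q$ under which $(A,y)\in\mathcal D$ and $\Phi$ follows (T) exactly.

Independently draw $\tau_1,\tau_2\sim N(0,\theta^{1/3})$ and $\xi\sim N(0,I/n)$, and set
$$f_i(k)=\frac14\Big(\frac{\alpha\cdot U_i+\tau_2d}{\max(k,1)}+\tau_1+\xi_i\Big).$$
Let $[\,\cdot\,]$ denote clipping to $[-1,1]$. The two priors differ only in their responses:
$$\pi_0:\ F_i=\big[f_i(D_i)\big],\qquad\qquad \pi_1:\ F_i=\big[\tfrac12\bar y_i-f_i(D_i)\big].$$

Under $\pi_0$ there is no contagion, which is claim 1.

Under $\pi_1$, for each model, $0\le\frac12-\beta_i\le\frac12\,\mathbb P(|f_i(D_i+1)|>\frac12)$. The degrees concentrate near $d/2$, and $\frac1n\sum_i(\alpha\cdot U_i)^2\le K_0\|\alpha\|^2=O(\theta d^2)$. So the average of these probabilities tends to zero in probability, which gives claim 2.

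*Step 6: reflection.* Work under $\mathbb Q$ and condition on $(A,y)$. The vector $f=(f_i(D_i))_i$ is Gaussian with mean $\frac14D^{-1}\sum_r\alpha_r\gamma_r\Sigma_ry$. Expanding $\Sigma_r$ in a geometric series and using (13), we find
$$\sum_r\alpha_r\gamma_r\Sigma_r=\tilde A+E',\qquad \|E'\|\le(J/\lambda)\,2^{-J}.$$

Next, $Ay=\tilde Ay+a_1D\mathbf 1+a_2d\,\mathbf 1$, where $a_1=\mathbf 1^\top y/n$ and $a_2=\mathbf 1^\top A\Pi y/(nd)$. On $\mathcal D$ we have $|a_1|\le\theta^{1/3}$ and $|a_2|\le\theta^{1/2}$.

The mean of $f$ becomes exactly $\bar y/4$ if we shift $\tau_1$ by $a_1$, $\tau_2$ by $a_2$, and $\xi$ by $-D^{-1}E'y$. The first two shifts are $o(\theta^{1/6})$, and the third has norm $o(n^{-1/2})$. Each is negligible compared with the corresponding standard deviation.

So the conditional law of $f$ is within $o(1)$ in total variation of a Gaussian centered at $\bar y/4$. That Gaussian is invariant under $f\mapsto\bar y/2-f$, which exchanges the responses of $\pi_0$ and $\pi_1$. This proves claim 3 and Theorem 3.3. ∎

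## B ADDITIONAL THEORY: NECESSITY OF THE ASSUMPTIONS

*Proof of Proposition 3.4.*

**Without the bound on $p_{ij}$.** Let $P$ be the adjacency matrix of a perfect matching. This is the setting of Shalizi and Thomas (2011).

In the contagious model, labels are fair coin flips and $F_i=\bar y_i/4$. In the other, draw independent fair signs $u_j$. Set $\mathbb Ey_j=u_j/2$, and set $F_i=u_j/2$ when $j$ is the partner of $i$.

In both cases the pairs $(y_j,y'_i)$ are independent, with zero means and correlation $1/4$. So the data have the same law, and (A2) holds with $\eta=1/4$.

**Without (A2).** Take $m$ sources with label $+1$, $m$ sources with label $-1$, and $m$ receivers with label $-1$. Sources keep their labels. Each receiver links to each negative source with probability $1/m$. It links to each positive source with odds $o$, drawn for that receiver uniformly from $[0,1/m]$. There are no other edges.

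In the contagious model, a receiver with $k$ positive neighbors stays negative with probability $2^{-k-1}$. In the other, it stays negative with probability
$$1\{o\le1/(2m)\}\Big(\frac{1+o}{1+2o}\Big)^m,$$
whatever its neighbors' labels.

The probability that a receiver has a given set of $k$ positive neighbors and stays negative is the same in the two cases, because
$$\int_0^{1/m}\frac{m\,o^k}{(1+o)^m}\,2^{-k-1}\,do=\int_0^{1/(2m)}\frac{m\,o^k}{(1+2o)^m}\,do .$$
The graph has the same law in both, and receivers are independent. So the data have the same law.

In each construction, $\mathcal R(-1,e_+,e_+)-\mathcal R(-1,e_+,e_-)$ is zero without contagion. With contagion it converges in probability to a positive constant. No estimator can be uniformly consistent for both. ∎
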